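\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Null space tuning with few measurements:\\ frames with heavy columns and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The null space tuning algorithms of Li, Liu and Mi seek an $s$-sparse solution of an $n\times N$ linear system by alternating hard thresholding, with or without feedback, and projection onto the feasible set. The preconditioned restricted isometry conditions under which they are known to converge require $n$ to be proportional to $N$. We construct Parseval frames on which the unmodified algorithms, started at the least squares solution, need far fewer rows. With feedback, $s$ iterations recover a fixed $s$-sparse vector with high probability when $s\log N\lesssim n\lesssim N/\log N$, and recover all $s$-sparse vectors when $s^2\log^2N\lesssim n\lesssim N^{2/3}$. In the second range the algorithm without feedback, which is the method of alternating projections, also converges linearly. In contrast, for every matrix, alternating projections need $n\ge N^{2/3}/4$ to recover all $s$-sparse vectors from all feasible starting points. For almost every Parseval frame and $s\ge2$, uniform recovery with feedback requires a column of squared norm at least $(2n)^{-1/2}$, and the worst-case noise amplification is at least $(N-s)/n$. Our frames attain this order of amplification.
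\end{abstract}

\section{Introduction}

Consider the underdetermined system
\[
b=Ax+e,
\]
where $A\in\R^{n\times N}$ has rank $n<N$, the unknown $x$ has at most $s$ nonzero entries, and $e$ is an error. Compressed sensing asks how small $n$ can be if $x$ is to be found by a given algorithm.

For the familiar algorithms the answer depends only logarithmically on $N$. With suitable random matrices, $\ell_1$-minimization recovers all $s$-sparse vectors from $O(s\log(N/s))$ measurements \cite{CT,BDDW}. Among greedy methods, orthogonal matching pursuit (OMP) recovers a fixed vector in $s$ steps from $O(s\log N)$ measurements \cite{TG}. Among thresholding methods, iterative hard thresholding (IHT) \cite{BD} and hard thresholding pursuit (HTP) \cite{F} match the order of $\ell_1$-minimization.

Li, Liu and Mi \cite{LLM} introduced null space tuning (NST), in which the gradient step is replaced by the projection onto the feasible set. They proved convergence of NST with hard thresholding (NST+HT) when $\gamma_{3s}<1/2$, and of NST with hard thresholding and feedback (NST+HT+FB) when $\delta_{2s}+\sqrt2\gamma_{3s}<1$. Here $\delta_k$ is the restricted isometry constant of $A$, and the preconditioned (P-RIP) constant $\gamma_k$ is that of $(AA^*)^{-1/2}A$. Hesse, Luke and Neumann \cite{HLN} showed that $\gamma_{2s}<1/2$ suffices for NST+HT. Han, Li, Song and Wang \cite{HLSW} relaxed the second condition to $\delta_{2s}^2+2\gamma_{3s}^2<1$; see also \cite{HLS}.

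None of these conditions can hold when $n\ll N$. The squared column norms of $(AA^*)^{-1/2}A$ add up to $n$, so $\gamma_k\ge1-n/N$, and each condition forces $n>0.29N$. The general theory of IHT in \cite{JTK}, applied with the unit step of NST, requires keeping on the order of $s(N/n)^2$ entries, and hence $n\gtrsim N^{2/3}$. For $s\ge2$ we know of no published guarantee for either algorithm, on any matrix, with $n=o(N^{2/3})$.

In this article we show that the algorithms themselves can work with logarithmic dependence on $N$. We construct Parseval frames with a small number of long columns. When the iteration starts at the least squares solution, as in \cite{LLM}, these frames have the following properties.
\begin{itemize}
\item If $s\log N\lesssim n\lesssim N/\log N$, then NST+HT+FB recovers any fixed $s$-sparse vector in $s$ iterations with high probability. NST+HT converges to it too, provided its nonzero entries have magnitude at least $\exp(-N)\|x\|_2$ (Theorem~\ref{T:each}).
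\item If $s^2\log^2N\lesssim n\lesssim N^{2/3}$, then both algorithms recover all $s$-sparse vectors, and noise is amplified by $O(N/n)$ (Theorem~\ref{T:all}).
\item If $s\log^3N\lesssim n\lesssim N/\log^2N$ and $2s$ entries are kept in place of $s$, then NST+HT+FB recovers from exact data all $s$-sparse vectors whose dynamic range is bounded by a fixed power of $N$ (Theorem~\ref{T:2s}).
\end{itemize}
Lower bounds account for the unusual features of the uniform result. The starting point matters: for every matrix, NST+HT needs $n\ge N^{2/3}/4$ to recover all $s$-sparse vectors from all feasible starting points (Theorem~\ref{T:start}). For almost every Parseval frame and $s\ge2$, uniform recovery by NST+HT+FB needs a long column, and its noise amplification is at least $(N-s)/n$ (Theorem~\ref{T:generic}).

Section~\ref{S:frame} recalls the algorithms, and Section~\ref{S:heavy} describes the frames. Section~\ref{S:conv} contains the convergence theorems. The lower bounds are proved in Section~\ref{S:lower}.

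\section{The null space tuning framework}\label{S:frame}

We write $\|\cdot\|$ for the Euclidean and operator norms, $a_j$ for the columns of $A$, and $A_T$ for the submatrix indexed by $T$. The restriction of a vector $v$ to $T$ is $v_T$, extended by zeros when needed. The indicator vectors of a set $T$ and of an index $i$ are $\one_T$ and $\one_i$. The letters $c,C$, with or without subscripts, denote positive absolute constants.

The iteration of \cite{LLM} starts at $x^0=A^*(AA^*)^{-1}b$. Let $T_k$ index the $t$ entries of $x^k$ of largest magnitude, with ties resolved in favor of the smaller index. We take $t=s$, except in Theorem~\ref{T:2s} and the lemmas that prepare it. The approximation $u^k$ vanishes outside $T_k$, and
\[
u^k_{T_k}=
\begin{cases}
x^k_{T_k}&\text{(NST+HT)},\\
x^k_{T_k}+(A_{T_k}^*A_{T_k})^{-1}A_{T_k}^*A_{T_k^c}x^k_{T_k^c}&\text{(NST+HT+FB)}.
\end{cases}
\]
The next iterate is $x^{k+1}=u^k+A^*(AA^*)^{-1}(b-Au^k)$. Since $Ax^k=b$, the feedback makes $u^k$ the least squares solution on $T_k$. If $A_{T_k}$ is not injective, we take the solution of least norm.

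Suppose that $A$ is a Parseval frame, that is, $AA^*=I$. For NST+HT this loses no generality, because multiplying $A$ and $b$ by $(AA^*)^{-1/2}$ does not change the iterates. Put $Q=A^*A$, $u^{-1}=0$, $T_{-1}=\emptyset$, and
\[
r^k=b-Au^k,\qquad g^k=A^*r^k .
\]
Then $x^{k+1}=u^k+g^k$ and $\|g^k\|=\|r^k\|$ for all $k\ge-1$. With feedback, $g^k_{T_k}=0$. We shall often use the following standard descent property.

\begin{lemma}\label{L:mono}
Let $A$ be a Parseval frame. For both algorithms,
\begin{equation}\label{E:mono}
\|r^{k+1}\|\le\|x^{k+1}_{T^c}\|\qquad\text{whenever }|T|\le t .
\end{equation}
In particular $\|r^{k+1}\|\le\|r^k\|$. If any $t$ columns are independent and $\|r^{k+1}\|=\|r^k\|$ in NST+HT+FB, then $x^{k+1}$ is a fixed point of both algorithms.
\end{lemma}

\begin{proof}
Let $v=x^{k+1}_{T_{k+1}}$. Then
\[
\|r^{k+1}\|\le\|A(x^{k+1}-v)\|\le\|x^{k+1}-v\|\le\|x^{k+1}_{T^c}\|.
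\]
For $T=T_k$ the last term is at most $\|g^k\|=\|r^k\|$. Equality in the first inequality gives $u^{k+1}=v$, by uniqueness of the least squares solution. Equality in the second gives $Q(x^{k+1}-v)=x^{k+1}-v$, and so $x^{k+2}=x^{k+1}$.
\end{proof}

\section{Parseval frames with heavy columns}\label{S:heavy}

We begin with an informal explanation. If all columns have squared norm about $n/N$, a missing entry $x_i$ appears in $x^{k+1}$ with size about $(n/N)x_i$. A wrong index in $T_k$, however, acquires a least squares coefficient with no such small factor. It therefore keeps its place, and the correct index cannot enter.

Our remedy is to have the spare places occupied by indices that are easy to displace. Their columns have norm close to $1$ and are almost orthogonal to the other columns. Their entries are tuned to exceed those of the wrong indices while staying below the large missing entries. Because these columns are long, the feedback hardly magnifies their entries.

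Let $m$ be a large integer with
\begin{equation}\label{E:param}
2m\le n\le\sqrt{mN}.
\end{equation}
Put $M=N-m$, $q=\lceil0.995\,m\rceil$, $p=n-q$, and
\[
\mu=\frac pM,\qquad\varepsilon=\frac{\mu}{100}\sqrt{\frac Mq},\qquad\kappa=\sqrt{1-\varepsilon^2}.
\]
Condition \eqref{E:param} gives $n\le N/2$, $m\le N/4$, $\frac n{2N}\le\mu\le\frac{4n}{3N}<1$ and $\varepsilon^2\le2\cdot10^{-4}$.

Fix $W\in\R^{q\times m}$ with $WW^*=I$ and the following two properties. Lemma~\ref{L:W} shows that such a matrix exists.
\begin{itemize}
\item[(W1)] $\|Ww\|^2\ge0.98\|w\|^2$ for every $w$ with at most $c_0m$ nonzero entries.
\item[(W2)] Every $y$ in the row space of $W$ has at least $c_0m$ entries of magnitude at least $c_0\|y\|/\sqrt m$.
\end{itemize}
Let $V$ be uniformly distributed among the $n\times M$ matrices with orthonormal rows. Denote its first $p$ rows by $V_1$ and its last $q$ rows by $V_2$. Our frame is
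\begin{equation}\label{E:A}
A=\begin{bmatrix}V_1&0\\ \varepsilon V_2&\kappa W\end{bmatrix},\qquad AA^*=I .
\end{equation}
We call the first $M$ indices \emph{light} and the last $m$ \emph{heavy}, and denote the set of heavy indices by $D$. Errors will be measured with the weight
\[
\Lambda=\operatorname{diag}(\mu I_M,\ I_m).
\]

\subsection*{Connections with dummy variables and stagewise pursuit}

Artificial variables have long been used in statistics to control false selections \cite{WBS,BC}. Here they act as a threshold that decreases with the residual, much like the explicit threshold of stagewise OMP \cite{DTDS}. The algorithm is not told which columns are heavy, and the signal may have nonzero entries on them.

The construction can also be carried out after the measurements are taken. If $G$ is an $n\times M$ standard Gaussian matrix, then $V=(GG^*)^{-1/2}G$ is uniformly distributed, and $A(z,0)=(V_1z,\varepsilon V_2z)$ can be computed from $Gz$. The noiseless results below therefore apply to ordinary Gaussian measurements, once $m$ dummy unknowns are appended.

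If one is willing to change the iteration, multiplying the correction by $N/n$ turns NST on a uniformly random frame into IHT or HTP, whose guarantees are known. Our concern is what the projection itself can achieve.

\section{Convergence}\label{S:conv}

We first prove a weighted substitute for the P-RIP. We then study a single iteration and deduce the recovery theorems.

\subsection{A weighted restricted isometry property}

\begin{proposition}\label{P:facts}
Let $X$ be a fixed subspace of $\R^L$, and let $Y$ be a uniformly random subspace of dimension $d$. Write $\Pi_X,\Pi_Y$ for the orthogonal projections onto them.
\begin{itemize}
\item[(a)] If $\dim X\le cd$, then with probability at least $1-2\exp(-cd)$,
\[
0.99\tfrac dL\|z\|^2\le\|\Pi_Yz\|^2\le1.01\tfrac dL\|z\|^2\qquad\text{for all }z\in X .
\]
\item[(b)] If $\lambda\ge\max\{1,d,\dim X\}$, then $\|\Pi_X\Pi_Y\|^2\le C_0\lambda/L$ with probability at least $1-2\exp(-\lambda)$.
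\item[(c)] There is an absolute constant $\alpha>0$ such that, if $d\le0.996L$ and $L$ is large, then with probability at least $1/2$ we have $\|y\|_1\ge\alpha\sqrt L\|y\|$ for all $y\in Y$.
\end{itemize}
\end{proposition}

Part (a) is the concentration inequality of \cite{DG} combined with the net argument of \cite{BDDW}. Part (b) follows from (a) by enlarging $Y$ to a uniformly random subspace of dimension $\lceil\lambda/c\rceil$, and is trivial if that number exceeds $L$. Part (c) is Kashin's theorem for random subspaces; see \cite[Chapter~6]{P}.

\begin{lemma}\label{L:W}
For some $c_0>0$ and all large $m$, there is a matrix $W\in\R^{q\times m}$ with $WW^*=I$ that satisfies (W1) and (W2).
\end{lemma}

\begin{proof}
Choose the row space uniformly at random. If $c_0$ is small, Proposition~\ref{P:facts}(a) and a union bound over supports give (W1) with probability greater than $1/2$. On the event of part (c), suppose that exactly $l$ entries of a nonzero $y$ in the row space have magnitude at least $\alpha\|y\|/(2\sqrt m)$. Then $\alpha\sqrt m\le\sqrt l+\alpha\sqrt m/2$, so $l\ge\alpha^2m/4$.
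\end{proof}

\begin{lemma}\label{L:wrip}
Let $\Omega\subset\{1,\dots,N\}$ be a fixed set with $|\Omega|\ge s$. Suppose that \eqref{E:param} holds, $m\ge Cs\log(3|\Omega|/s)$ and $n\ge Cs\log N$. With probability at least $1-\exp(-cm)$, the frame \eqref{E:A} has the following properties. For all $U\subset\Omega$ with $|U|\le5s$ and all $h$ supported in $U$,
\begin{align}
\|(Qh-\Lambda h)_U\|&\le\tfrac1{20}\|\Lambda h\|,\label{E:G1}\\
\|(Qh)_D\|&\ge\tfrac1{200}\|\Lambda h\|.\label{E:G2}
\end{align}
For all $3s$-sparse $h\in\R^N$,
\begin{equation}\label{E:G3}
\|h\|\le3\mu^{-1/2}\|Ah\|.
\end{equation}
\end{lemma}

\begin{proof}
Split $h=(z,w)$ into its light and heavy parts, and put $\zeta=\mu\|z\|$. For a fixed $U$, the following hold for all $h$ supported in $U$, except with probability exponentially small in $m$:
\begin{gather*}
0.99\mu\|z\|^2\le\|V_1z\|^2\le1.01\mu\|z\|^2,\qquad
0.99\,\zeta^2\le10^4\|\varepsilon V_2z\|^2\le1.01\,\zeta^2,\\
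|\langle V_2z,Ww\rangle|\le\tfrac12\|V_2z\|\,\|Ww\|.
\end{gather*}
The first two estimates are Proposition~\ref{P:facts}(a). The third is part (b) with $\lambda=q/(4C_0)$, since $V_2\R^{U\setminus D}$ is uniformly distributed in $\R^q$. There are at most $(3|\Omega|/s)^{5s}$ sets $U$, so a union bound applies. Since $p\ge n/2$, we may also require the first estimate for all $3s$-sparse $z\in\R^M$.

With $v=\varepsilon V_2z+\kappa Ww$ we have
\[
Ah=(V_1z,\ v),\qquad Qh=(V_1^*V_1z+\varepsilon V_2^*v,\ \kappa W^*v).
\]
The restriction of $\varepsilon V_2$ to $U\setminus D$ has norm at most $\mu/99$. Hence the light part of $(Qh-\Lambda h)_U$ has norm at most $0.01\zeta+(\zeta/99+\|w\|)/99$. By (W1), its heavy part has norm at most $\zeta/99+(0.02+\varepsilon^2)\|w\|$. The sum is at most
\[
0.021\zeta+0.031\|w\|\le0.04\|\Lambda h\|,
\]
which proves \eqref{E:G1}. The third estimate gives
\[
\|(Qh)_D\|^2=\kappa^2\|v\|^2\ge\tfrac12\kappa^2\bigl(0.99\cdot10^{-4}\zeta^2+0.98\kappa^2\|w\|^2\bigr),
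\]
which proves \eqref{E:G2}. Finally, for any $3s$-sparse $h$ we have $\|z\|\le1.01\mu^{-1/2}\|Ah\|$ and $0.98\|w\|\le\kappa\|Ww\|\le\|Ah\|+\varepsilon\|z\|$. This gives \eqref{E:G3}, even with $2.1$ in place of $3$.
\end{proof}

\begin{lemma}\label{L:flat}
Suppose that \eqref{E:param} holds and $3s\le m$. With probability at least $1-1/N$, the frame \eqref{E:A} satisfies
\begin{equation}\label{E:flat}
\|(Qh)_J\|^2\le C_2\,\frac{s\log N}{N}\,\|Ah\|^2
\end{equation}
for every $3s$-sparse $h$ and every set $J$ of at most $2s$ light indices outside the support of $h$.
\end{lemma}

\begin{proof}
Fix the support $U$ and the set $J$, and let $H=(U\cup D)^c$, so that $|H|\ge N/2$. Given the columns outside $H$, the law of $A_H$ is invariant under right multiplication by orthogonal matrices. Thus the range of $A_H^*A_U$ is a subspace of $\R^H$ with a rotation invariant law and dimension at most $3s$. Apply Proposition~\ref{P:facts}(b) with $X=\R^J$ and $\lambda=12s\log N$, and use $\|(Qh)_H\|\le\|Ah\|$. A union bound over at most $N^{10s}$ pairs $(U,J)$ completes the proof.
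\end{proof}

\subsection{Analysis of one iteration}

In this subsection $t\in\{s,2s\}$, the vector $x$ is supported in a set $S$ with $|S|=s$, and $b=Ax+e$. We assume that $c_0m\ge5s$ and that the conclusions of Lemma~\ref{L:wrip} hold for some $\Omega\supset S\cup D$. Put
\[
h^k=x-u^k,\qquad E_k=\|\Lambda h^k\|,\qquad\omega_k=\|(\Lambda x)_{T_k^c}\|,\qquad J_k=T_k\setminus(S\cup D).
\]
Thus $g^k=Qh^k+A^*e$, and $J_k$ is the set of wrongly selected light indices.

\begin{definition}
Step $k\ge-1$ is \emph{clean} if $T_k\subset\Omega$ and $|J_k|\le t-s$. It is \emph{active} if $E_k>400\|e\|$.
\end{definition}

Step $-1$ is always clean. At a clean step, \eqref{E:G1} and $\|h^k\|\le E_k/\mu$ give
\begin{equation}\label{E:res}
\|Ah^k\|^2=\langle h^k,Qh^k\rangle\le1.05E_k^2/\mu,\qquad
\|r^k\|\le(1.03E_k+\|e\|)/\sqrt\mu .
\end{equation}
If the step is also active, then with $\xi^k=g^k-\Lambda h^k$ we have
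\begin{equation}\label{E:xi}
\|r^k\|^2\le1.1E_k^2/\mu,\qquad\|\xi^k_U\|\le0.06E_k
\end{equation}
for all $U$ with $S\cup T_k\subset U\subset\Omega$ and $|U|\le5s$.

The first lemma shows that the heavy entries set a threshold.

\begin{lemma}\label{L:thr}
Let $\sigma=c_0/(400\sqrt m)$. If step $k$ is clean and active, then at least $t$ heavy entries of $x^{k+1}$ have magnitude at least $\sigma E_k$. Moreover,
\begin{equation}\label{E:thr}
(\sigma E_k)^2\ge c_1\frac{n}{mN}\|r^k\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The vector $g^k_D=(Qh^k+A^*e)_D$ lies in the row space of $W$. By \eqref{E:G2}, its norm is at least $E_k/200-\|e\|\ge E_k/400$. By (W2), it has at least $c_0m\ge2t$ entries of magnitude at least $\sigma E_k$. At least $t$ of them lie outside $T_k$, where $x^{k+1}$ and $g^k$ agree. Inequality \eqref{E:thr} follows from \eqref{E:xi} and $\mu\ge n/(2N)$.
\end{proof}

The second lemma shows that the heavy entries do not obstruct progress. Part (b) is a weighted version of Foucart's argument for HTP \cite{F}.

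\begin{lemma}\label{L:step}
Let step $k$ be clean and active.
\begin{itemize}
\item[(a)] For NST+HT, $\|r^{k+1}\|^2\le(1-\mu/2)\|r^k\|^2$.
\item[(b)] For NST+HT+FB, $\omega_k>0$. If step $k+1$ is also clean, then $\omega_{k+1}\le\omega_k/10$.
\end{itemize}
\end{lemma}

\begin{proof}
For $j\in D\setminus S$ we have $u^k_j=-(\Lambda h^k)_j$, and therefore $x^{k+1}_j=\xi^k_j$.

(a) Let $U=S\cup T_k$ and $F=(T_k\cap D)\setminus S$. Apply \eqref{E:mono} with $T=S\cup J_k=U\setminus F$, which has at most $t$ elements. By \eqref{E:xi},
\[
\|r^{k+1}\|^2\le\|g^k\|^2-\|g^k_U\|^2+\|\xi^k_F\|^2
\le\|r^k\|^2-(0.94^2-0.06^2)E_k^2\le(1-\mu/2)\|r^k\|^2 .
\]

(b) Since $g^k$ vanishes on $T_k$, we have $\Lambda h^k=-\xi^k$ there. Hence $E_k\le\omega_k+0.06E_k$, and $\omega_k\ge0.94E_k>0$.

Let $B=S\setminus T_{k+1}$ and $F=(T_{k+1}\cap D)\setminus S$. If step $k+1$ is clean, then
\[
|F|=t-|J_{k+1}|-|S\cap T_{k+1}|\ge|B| .
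\]
The selection rule gives $\|x^{k+1}_B\|\le\|x^{k+1}_F\|=\|\xi^k_F\|$. For $i\notin T_k$ we have $(\Lambda x)_i=x^{k+1}_i-\xi^k_i$. For $i\in T_k$ we have $(\Lambda x)_i=\Lambda_{ii}x^{k+1}_i-\xi^k_i$. In both cases $|(\Lambda x)_i|\le|x^{k+1}_i|+|\xi^k_i|$. Using \eqref{E:xi} with $U=S\cup T_k\cup T_{k+1}$, we obtain
\[
\omega_{k+1}\le\|\xi^k_F\|+\|\xi^k_B\|\le0.06\sqrt2\,E_k\le\omega_k/10 .\qedhere
\]
\end{proof}

The iteration count in the next proposition follows an idea of Bouchot, Foucart and Hitczenko \cite{BFH}, which was applied to NST in \cite{HLSW}.

\begin{proposition}\label{P:conv}
Let $t=s$ and $s\le K\le\infty$. Suppose that for each $k<K$, step $k+1$ is clean whenever steps $-1,\dots,k$ are all clean and active. Then, for the respective algorithms,
\begin{align}
\|u^k-x\|&\le C\frac Nn\|e\|\quad\text{for all }k\ge s-1&&\text{(NST+HT+FB)},\label{E:FB}\\
\|u^k-x\|&\le C\sqrt{\frac Nn}\exp\Bigl(-\frac{nk}{8N}\Bigr)\|Ax\|+C\frac Nn\|e\|&&\text{(NST+HT)},\label{E:HT}
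\end{align}
where \eqref{E:HT} holds for $0\le k\le K$.
\end{proposition}

\begin{proof}
Let $k_*\le\infty$ be the first step that is not active. All steps up to $\min\{k_*,K\}$ are clean. At every step, \eqref{E:G3} gives
\[
\|h^k\|\le3\mu^{-1/2}(\|r^k\|+\|e\|).
\]
If $k_*$ is finite and $k_*\le K$, then \eqref{E:res} and Lemma~\ref{L:mono} give $\|r^k\|\le413\|e\|/\sqrt\mu$ for all $k\ge k_*$. Hence $\|h^k\|\le C(N/n)\|e\|$ for these $k$. For NST+HT and $k\le\min\{k_*,K\}$, Lemma~\ref{L:step}(a) gives $\|r^k\|\le\exp(-\mu k/4)\|b\|$. Together these bounds prove \eqref{E:HT}.

For \eqref{E:FB} it remains to show that $k_*\le s-1$. Otherwise, by Lemma~\ref{L:step}(b), the numbers $\omega_{-1}^2,\dots,\omega_{s-1}^2$ are $s+1$ positive subset sums of $s$ nonnegative numbers, and each is at most half of the preceding one.

Such a sequence has at most $s$ terms, as we show by induction on $s$. The case $s=0$ is clear. Order the numbers as $\beta_1\ge\dots\ge\beta_s$, with total $\Sigma>0$. Some $j$ satisfies $\beta_j>2^{-j}\Sigma$. Every term after the first $j$ is at most $2^{-j}\Sigma$, so it is a subset sum of $\beta_{j+1},\dots,\beta_s$. By induction there are at most $s-j$ such terms.
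\end{proof}

Apart from $AA^*=I$, Lemma~\ref{L:step} and Proposition~\ref{P:conv} use only \eqref{E:G1} and \eqref{E:G3}.

\subsection{Recovery theorems}

It remains to keep the steps clean. For a fixed signal we compare with a restricted run of the algorithm, as Tropp and Gilbert \cite{TG} did for OMP.

\begin{theorem}\label{T:each}
Let $Cs\log N\le n\le N/(C\log N)$. There is a random Parseval frame $A\in\R^{n\times N}$, whose law depends only on $n$ and $N$, with the following property. Fix an $s$-sparse $x$ and an error $e$, and run the algorithms on $b=Ax+e$ from the least squares solution, with $t=s$. With probability at least $1-\exp(-cn/\log N)-1/N$:
\begin{itemize}
\item[(a)] NST+HT+FB satisfies \eqref{E:FB}. In particular, $u^{s-1}=x$ if $e=0$.
\item[(b)] NST+HT satisfies \eqref{E:HT} for $0\le k\le N^3$. If $e=0$ and all nonzero entries of $x$ have magnitude at least $\exp(-N)\|x\|$, then $u^k\to x$.
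\end{itemize}
\end{theorem}

\begin{proof}
Take the frame \eqref{E:A} with $m=\lfloor n/(C_1\log N)\rfloor$, where $C_1\ge56C_0/c_1$ is a large constant. Let $\Omega=S\cup D$. If $C$ is large compared with $C_1$, then \eqref{E:param} holds, $m/s$ is large, $|\Omega^c|\ge N/2$, and Lemma~\ref{L:wrip} applies.

For each algorithm, define a restricted run in which $T_k$ consists of the $s$ largest entries \emph{within $\Omega$}. Its residuals $\tilde r^k$ are functions of $A_\Omega$, $x$ and $e$. Given $A_\Omega$, the vector $A_{\Omega^c}^*\tilde r^k$ therefore has a rotation invariant law, and its norm is at most $\|\tilde r^k\|$. Apply Proposition~\ref{P:facts}(b) with $\lambda=7\log N$ and take a union bound. With probability at least $1-1/N$, both restricted runs satisfy
\begin{equation}\label{E:ghost}
\langle a_j,\tilde r^k\rangle^2\le14C_0\frac{\log N}N\|\tilde r^k\|^2\le\frac{c_1n}{4mN}\|\tilde r^k\|^2
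\qquad(j\notin\Omega,\ -1\le k<N^3).
\end{equation}

Suppose that the true and restricted runs agree through step $k<N^3$, and that this step is active. By \eqref{E:ghost} and \eqref{E:thr}, all entries of $x^{k+1}$ outside $\Omega$ have magnitude at most $\sigma E_k/2$. Lemma~\ref{L:thr} then gives $T_{k+1}\subset\Omega$. So step $k+1$ is clean and the two runs still agree. Proposition~\ref{P:conv} with $K=N^3$ yields the two estimates.

For the last assertion, let $e=0$ and $x\ne0$. For $k\ge N^3$, \eqref{E:G3}, Lemma~\ref{L:mono} and \eqref{E:HT} give
\[
\|h^k\|\le3\mu^{-1/2}\|r^{N^3}\|\le3\mu^{-1/2}\|h^{N^3}\|<\exp(-N)\|x\|.
\]
Hence $T_k$ contains the support of $x$, and
\[
\|r^k\|^2=\langle g^k_{T_k},h^k\rangle\le3\mu^{-1/2}\|g^k_{T_k}\|\,\|r^k\|.
\]
Now \eqref{E:mono} with $T=T_k$ gives $\|r^{k+1}\|^2\le(1-\mu/9)\|r^k\|^2$. By \eqref{E:G3}, $h^k\to0$.
\end{proof}

\begin{theorem}\label{T:all}
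Let $Cs^2\log^2N\le n\le N^{2/3}/C$. Among the $n\times N$ Parseval frames there is a nonempty open set with the following property. For every $s$-sparse $x$ and every $e$, with $t=s$ and the least squares start, NST+HT+FB satisfies \eqref{E:FB} and NST+HT satisfies \eqref{E:HT} for all $k\ge0$.
\end{theorem}

\begin{proof}
Take $m=\lceil\sqrt n\rceil$ and $\Omega=\{1,\dots,N\}$. Then \eqref{E:param} holds, and we can fix a frame \eqref{E:A} that satisfies the conclusions of Lemmas~\ref{L:wrip} and~\ref{L:flat}. By \eqref{E:G1}, every light column has $\|a_j\|^2\le1.05\mu$.

Let step $k$ be clean and active, and let $j\notin S\cup D$. Then $j\notin T_k$, and \eqref{E:flat} and \eqref{E:res} give
\[
|x^{k+1}_j|\le|(Qh^k)_j|+\|a_j\|\,\|e\|
\le C_3\Bigl(\sqrt{\frac{s\log N}n}+\sqrt{\frac nN}\Bigr)E_k\le\frac{\sigma E_k}2 .
\]
The last inequality holds for large $C$, because $ms\log N/n\le2C^{-1/2}$ and $mn/N\le2C^{-3/2}$. By Lemma~\ref{L:thr}, step $k+1$ is clean. So Proposition~\ref{P:conv} applies with $K=\infty$.

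Now let $A'$ be a Parseval frame with $\|A'-A\|\le\delta$. Inequalities \eqref{E:G1} and \eqref{E:G3} were proved with smaller constants, so they hold for $A'$ when $\delta$ is small. Consider a clean and active step of a run with $A'$, with error $h^k$. The bounds $\sigma E_k$ on heavy entries and $\sigma E_k/2$ on wrong light entries still hold for the vector $A^*(Ah^k+e)$. The actual correction $A'^*(A'h^k+e)$ differs from this vector by at most $3\delta E_k/\mu$. If $\delta<\sigma\mu/12$, the next step is therefore clean, and Proposition~\ref{P:conv} applies to $A'$.
\end{proof}

With $s$ spare places, a nearly linear number of rows suffices for all signals of moderate dynamic range.

\begin{theorem}\label{T:2s}
Let $\Gamma\ge1$, $K=\lceil\log(N\Gamma)\rceil$ and $CKs\log^2N\le n\le N/(CK\log N)$. There is a Parseval frame $A\in\R^{n\times N}$ with the following property. For every $s$-sparse $x$ whose nonzero entries have magnitude at least $\|x\|/\Gamma$, NST+HT+FB with $b=Ax$, $t=2s$ and the least squares start gives $u^{K-1}=x$.
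\end{theorem}

\begin{proof}
Take $\Omega=\{1,\dots,N\}$ and $m=\lfloor n/(C_4K\log N)\rfloor$, where $C_4\ge C_2/c_1$ is a large constant. For large $C$, condition \eqref{E:param} holds, and we can fix a frame that satisfies the conclusions of Lemmas~\ref{L:wrip} and~\ref{L:flat}.

At an inactive step $u^k=x$, and the iteration stays there. So suppose that steps $-1,\dots,K-1$ are all active. If such a step $k$ is clean, then every index $j$ in $J=J_{k+1}\setminus J_k$ has $|(Qh^k)_j|\ge\sigma E_k$, by Lemma~\ref{L:thr}. Since $r^k=Ah^k\ne0$, comparing \eqref{E:thr} with \eqref{E:flat} gives
\[
|J|\le\frac{C_2\,ms\log N}{c_1n}\le\frac sK .
\]
By induction, $|J_k|\le(k+1)s/K$ for $k\le K-1$, so all these steps are clean. Lemma~\ref{L:step}(b) then gives
\[
0<\omega_{K-1}\le10^{-K}\|x\|<\mu\|x\|/\Gamma .
\]
This is impossible, since every nonzero entry of $\Lambda x$ has magnitude at least $\mu\|x\|/\Gamma$.
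\end{proof}

\begin{remark}
For a signal that is not sparse, Theorems~\ref{T:each} and~\ref{T:all} apply to its best $s$-term approximation $x^\sharp$, with the error $A(x-x^\sharp)+e$ in place of $e$. This is the error term used in \cite{LLM}.
\end{remark}

\section{Lower bounds}\label{S:lower}

Theorem~\ref{T:all} depends on the starting point and on a few long columns, and its estimates contain the factor $N/n$. We now examine whether these features can be avoided. Throughout this section $t=s$.

The slow rate of NST+HT is the easiest to explain.

\begin{proposition}
For every $A$ of full row rank there is a $1$-sparse unit vector $x$ such that NST+HT, with $b=Ax$ and the least squares start, satisfies $\|u^k-x\|\ge1-(k+1)n/N$ for all $k\ge0$.
\end{proposition}

\begin{proof}
We may assume that $A$ is a Parseval frame. Choose $i$ with $\|a_i\|^2\le n/N$, and let $x=\one_i$. By Lemma~\ref{L:mono}, $|g^k_i|\le\|a_i\|\,\|b\|\le n/N$. Hence $|u^{k+1}_i|\le|u^k_i|+n/N$.
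\end{proof}

For the other bounds we fill all but one of the places with large entries. Let $A$ be a Parseval frame in which any $s$ columns are independent, and let $|S'|=s-1$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the range of $A_{S'}$, and put $\bar a_j=\Pi a_j$. The Gram matrix $A^*\Pi A$ of these vectors is an orthogonal projection of rank at most $n$. In particular, its off-diagonal entries have magnitude at most $1/2$.

For $j\notin S'$ put $\phi(j)=|\langle b,\bar a_j\rangle|/\|\bar a_j\|$. The least squares solution $u$ on $S'\cup\{j\}$ and its residual $r$ satisfy
\begin{equation}\label{E:one}
u_j=\frac{\langle b,\bar a_j\rangle}{\|\bar a_j\|^2},\qquad r=\Pi b-u_j\bar a_j,\qquad
\|r\|^2=\|\Pi b\|^2-\phi(j)^2,\qquad|u_j|\ge\phi(j).
\end{equation}

\begin{lemma}\label{L:lock}
Suppose that a run of NST+HT+FB has $T_k=S'\cup\{j_k\}$ for all $k\ge k_0$. If $i\notin T_{k_0}$ and $\phi(j_{k_0})>\|\bar a_i\|\,\|r^{k_0}\|$, then $i\notin T_k$ for all $k\ge k_0$.
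\end{lemma}

\begin{proof}
By Lemma~\ref{L:mono} and \eqref{E:one}, $\|r^k\|$ is nonincreasing and $\phi(j_k)$ is nondecreasing. If $i\notin T_k$, then
\[
|x^{k+1}_{j_k}|=|u^k_{j_k}|\ge\phi(j_{k_0})>\|\bar a_i\|\,\|r^k\|\ge|x^{k+1}_i| .
\]
So $i$ cannot take the single free place.
\end{proof}

The next theorem is proved by producing a spurious fixed point. Such points are also the basis of the analysis of IHT for Gaussian matrices by Cartis and Thompson \cite{CaT}.

\begin{theorem}\label{T:start}
Let $A\in\R^{n\times N}$ have full row rank, and let $1\le s\le n$. Suppose that NST+HT with $b=Ax$ gives $u^k\to x$ for every $s$-sparse $x$ and every feasible starting point. Then $n\ge N^{2/3}/4$. The same holds for NST+HT+FB if $A$ is a Parseval frame.
\end{theorem}

\begin{proof}
We may assume that $A$ is a Parseval frame and that $n<N/4$. The hypothesis makes $A$ injective on $s$-sparse vectors, so any $2s$ columns are independent and $2s\le n$. Fix $S'$ with $|S'|=s-1$. We claim that
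\begin{equation}\label{E:coh}
|\langle\bar a_i,\bar a_j\rangle|\le2\|\bar a_i\|^2\|\bar a_j\|^2\qquad\text{for all distinct }i,j\notin S'.
\end{equation}

Suppose that this fails for $i,j$, and let $x=R\one_{S'}+\one_i$. Run NST+HT+FB with $u^0$ equal to the least squares solution on $T_0=S'\cup\{j\}$. If $T_k\supset S'$, then $x^{k+1}-R\one_{S'}$ depends on $T_k$ but not on $R$. For large $R$, all supports therefore contain $S'$.

By \eqref{E:one}, $\beta=|u^0_j|$ exceeds $2\|\bar a_i\|^2$, and every residual has norm at most $\|\bar a_i\|$. Thus $|x^1_i|<\beta$ and $i\notin T_1$. If $T_1=T_0$, the support never changes. Otherwise $T_1=S'\cup\{l\}$, where
\[
\beta\le|g^0_l|=|\langle\bar a_l,\bar a_i\rangle-u^0_j\langle\bar a_l,\bar a_j\rangle|
\le|\langle\bar a_l,\bar a_i\rangle|+\beta/2 .
\]
Then $\phi(l)\ge\beta/2>\|\bar a_i\|\,\|r^1\|$, and Lemma~\ref{L:lock} applies. In either case $i$ is never selected.

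There are finitely many supports, so the residual norm eventually stops decreasing. Lemma~\ref{L:mono} then gives a feasible fixed point of both algorithms with $u_i=0$. This contradicts the hypothesis and proves \eqref{E:coh}.

Let $H$ be the set of $j\notin S'$ with $\|\bar a_j\|^2\le2n/N$. Then $|H|\ge N/2-s\ge3N/8$. By \eqref{E:coh}, the unit vectors $\bar a_j/\|\bar a_j\|$, $j\in H$, have pairwise inner products of magnitude at most $4n/N$. Their Gram matrix has trace $|H|$ and rank at most $n$, so its squared Frobenius norm is at least $|H|^2/n$, as in Welch's bound \cite{W}. Therefore
\[
\frac1n\le\frac1{|H|}+\frac{16n^2}{N^2}\le\frac2{3n}+\frac{16n^2}{N^2},
\]
and $n^3\ge N^2/48$.
\end{proof}

The P-RIP conditions give convergence from every feasible starting point. Theorem~\ref{T:start} shows that, for NST+HT, no condition with this consequence can hold below $N^{2/3}/4$ rows.

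We return to the least squares start. For $|T|\in\{0,s\}$, let $L_T$ be the linear map $x\mapsto u+Q(x-u)$, where $u$ is the least squares solution on $T$ for the data $Ax$. With exact data, NST+HT+FB satisfies $x^{k+1}=L_{T_k}x$. ``Almost every'' will refer to the uniform measure on Parseval frames.

\begin{lemma}\label{L:ties}
Let $s<n<N$. For almost every Parseval frame, any $n$ columns are independent, and the entries of $L_T\one_i$ have distinct magnitudes whenever $|T|\in\{0,s\}$ and $i\notin T$.
\end{lemma}

\begin{proof}
The Parseval frames form a connected real analytic manifold. A polynomial in the entries of $A$ therefore vanishes on it either identically or on a null set. This gives the first assertion.

The entries $f_l$ of $\det(A_T^*A_T)L_T\one_i$ are polynomials. Suppose that $f_l\equiv\pm f_{l'}$ with $l\ne l'$, where we may assume $l\ne i$. Changing the sign of column $l$ changes the sign of $f_l$ and preserves $f_{l'}$. Hence $f_l\equiv0$.

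If $l\in T$, permuting the columns in $T$ shows that $A_T^*a_i\equiv0$. By symmetry $Q$ would be diagonal for every frame, which is false. If $l\notin T$, permuting the columns outside $T\cup\{i\}$ shows that the residual of $a_i$ on $T$ is almost always orthogonal to every column except $a_i$. This too is false, because almost always that residual is nonzero and those columns span $\R^n$.
\end{proof}

\begin{theorem}\label{T:generic}
Let $2\le s<n<N$. For almost every Parseval frame $A\in\R^{n\times N}$, NST+HT+FB with the least squares start obeys the following bounds.
\begin{itemize}
\item[(a)] If it recovers every $s$-sparse $x$ from $b=Ax$, then $\max_j\|a_j\|^2\ge(2n)^{-1/2}$.
\item[(b)] If $\liminf_k\|u^k-x\|\le\tau\|e\|$ for every $s$-sparse $x$ and every $e$, then $\tau\ge(N-s)/n$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $A$ be as in Lemma~\ref{L:ties}, and fix $S'$ with $|S'|=s-1$. By avoiding finitely many hyperplanes, choose $x'$ with support exactly $S'$ such that the entries of $L_Tx'$ have distinct magnitudes whenever $T\not\supset S'$.

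Under either hypothesis, the run on $Ax'$ reaches a first step $k_0$ with $T_{k_0}\supset S'$, say $T_{k_0}=S'\cup\{j\}$. No ties occur up to that step. For any fixed $y$ and all small $\eta>0$, the run on $Ax'+\eta y$ therefore has the same supports $T_0,\dots,T_{k_0}$. All its later supports contain $S'$, because $T_k\supset S'$ implies $x^{k+1}=x'+O(\eta)$ uniformly in $T_k$.

(a) Put $\ell=\max_l\|a_l\|^2$. For $i\notin T_{k_0}$ take $x=x'+\eta\one_i$. Recovery requires $T_{k_0+1}\ne T_{k_0}$, and hence
\[
|u^{k_0}_j|\le\|g^{k_0}\|_\infty\le\sqrt\ell\,\eta\|\bar a_i\|.
\]
By \eqref{E:one}, this means $\langle\bar a_i,\bar a_j\rangle^2\le\ell\|\bar a_j\|^4\|\bar a_i\|^2$. Sum over $i\notin T_{k_0}$. Since the Gram matrix is a projection of rank at most $n$,
\[
\|\bar a_j\|^2-\|\bar a_j\|^4\le n\ell\|\bar a_j\|^4 .
\]
As $0<\|\bar a_j\|^2\le\ell$, we get $1\le\ell+n\ell^2$. This forces $\ell\ge(2n)^{-1/2}$.

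(b) Choose $i\notin T_{k_0}$ with $\|\bar a_i\|^2\le n/(N-s)$, and let $\beta>n/(N-s)$. Take
\[
x=x'+\eta\one_i,\qquad e=\pm\eta\beta\,\bar a_j/\|\bar a_j\|,
\]
with the sign chosen so that $\langle e,\bar a_i\rangle\ge0$. Then $\phi(j)\ge\eta\beta$. Since $e$ lies in the range of $A_{T_{k_0}}$, we also have $\|r^{k_0}\|\le\eta\|\bar a_i\|$. By Lemma~\ref{L:lock}, $i\notin T_k$ for all $k\ge k_0$. Hence $\|u^k-x\|\ge\eta=\|e\|/\beta$, so $\tau\ge1/\beta$. Now let $\beta$ decrease to $n/(N-s)$.
\end{proof}

\begin{remark}
Theorem~\ref{T:all} holds on an open set of frames, so Theorem~\ref{T:generic}(b) applies to almost all of them. In its range of $n$, and for $s\ge2$, the best noise amplification of NST+HT+FB attainable on a set of Parseval frames of positive measure is therefore of order exactly $N/n$.

A uniformly random Parseval frame with $n\ge C\log N$ has $\max_j\|a_j\|^2\le1.01n/N$ with high probability. By Theorem~\ref{T:generic}(a), it then fails on some $s$-sparse vector whenever $n<N^{2/3}/2$, even for $s=2$. With heavy columns, $O(\log^2N)$ rows suffice for $s=2$.
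\end{remark}

\begin{remark}
We do not know whether the factor $s^2$ in Theorem~\ref{T:all} is necessary when exactly $s$ entries are kept, or whether the dependence on $\Gamma$ in Theorem~\ref{T:2s} can be removed. We have also not proved an analogue of Theorem~\ref{T:generic} for NST+HT or for frames that are not Parseval.
\end{remark}

\end{document}
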